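# A Short Proof of the Principality Bound for Mahalanobis Matching with Normal Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Section 1 recalls Neel's asymptotic lower bound for the probability that additional covariates leave a Mahalanobis matching unchanged. Section 2 derives a corrected form of his formula for the bias after exact matching on one binary covariate. Section 3 contains the main proof, which rests on a union bound and Jensen's inequality. It treats $p$ normal covariates, bounded additional covariates, and $N$ controls, with $N\to\infty$ and $\log N=o(p)$. With one constant corrected, Neel's inequality holds whenever an explicit ratio of standard deviations is below $5/2$. For every value of that ratio it holds with a modified exponent. Section 4 shows that the inequality is false in its printed generality, and that $5/2$ cannot be increased.

## 1. Background

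### 1.1. Mahalanobis Matching with Special Covariates

Mahalanobis matching pairs each treated unit in an observational study with the nearest control, in the metric defined by the control covariance matrix. Rubin and Thomas [RT92] showed that, for proportional ellipsoidal distributions, it reduces bias by the same percentage in every direction. Data often include further *special* covariates, such as binary ones, and Neel [Nee15] asked how likely these are to alter the matches.

We use the normal canonical form in which his calculation takes place. There are $N_t$ treated units and $N$ controls, all independent. Each unit has $p$ normal covariates, distributed as $\mathcal N(0,I)$ among controls and as $\mathcal N(\mu\mathbf 1,\sigma^2I)$ among treated units. Each also has a bounded vector of special covariates, independent of the normal ones, with nonsingular control covariance $\Sigma$. The parameters $\mu,\sigma$ and the law of the special covariates in each group are fixed.

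The squared Mahalanobis distance from a treated unit $(x,\xi)$ to the control $(x_j,\xi_j)$ is $D_j+B_j$, where
$$D_j=\|x_j-x\|^2,\qquad B_j=(\xi_j-\xi)'\Sigma^{-1}(\xi_j-\xi).$$
Fix $c>0$ such that $B_j\le c$ always. For binary covariates we may take $c=\sum_{l,m}|(\Sigma^{-1})_{lm}|$. Matching is with replacement, except in Section 2.

**Definition 1.** The matching is *principal* if, for every treated unit, the same control minimizes $D_j$ and $D_j+B_j$. We write $p_I$ for the probability of this event, and $\pi$ for its value when $N_t=1$.

Neel requires only that the same controls be selected overall. Our event implies his, and the two agree when $N_t=1$.

### 1.2. Previous Work

Put
$$\bar\sigma^2=(1+\sigma^2)(2+2\sigma^2+4\mu^2)\,p,\qquad \tau^2=(2+4\sigma^2+4\mu^2)\,p .$$
These are $\operatorname{Var}(D_j)$ and $\mathbb E\operatorname{Var}(D_j\mid x)$, and they satisfy $1\le\bar\sigma/\tau\le\sqrt{1+\sigma^2}$. Theorem 4.1 of [Nee15], which we regard as the main theorem of that thesis, asserts for large $N$ and $p$ that
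$$p_I\ \ge\ L:=\left(\frac{1-\Phi(z+c/\bar\sigma)}{1-\Phi(z)}\right)^{N_t(N-1)},\qquad \Phi(z)=\frac{1-\alpha}{N-2\alpha+1}.\tag{1}$$
Here $\Phi$ is the standard normal distribution function, with density $\phi$. We take $\alpha=3/8$, the value in Neel's computations.

The derivation there has several steps. It passes to one treated unit by an informal positive dependence argument, and replaces $\min_jD_j$ by its mean. It then treats the $D_j$ as normal, estimates that mean by an approximation for normal order statistics, and argues that correlation among the $D_j$ can only help. The errors in these steps are not estimated. I know of no later proof of (1).

We keep Neel's reduction to one treated unit, which follows from Jensen's inequality. After that, the only fact we need about a minimum is that each control is the nearest with probability $1/N$. No concentration estimate, approximation of order statistics, or correlation inequality is used.

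The individual tools are classical. Comparing one competitor with a threshold set by the others is the device of the isolation lemma [MVV87] and its continuous versions [BV06]. The concave function $R_\delta$ of Section 3.1 appears in Bobkov's work [Bob96]. Log-concavity of the noncentral chi-square density goes back to Karlin [Kar68]; see also [Yu11]. The tail estimate in Section 3.2 uses Cramér's change of measure [Cra38]. For a related question, Sao [Sao26, Theorem C.1] bounds the probability that a block of Gaussian coordinates changes a nearest neighbor. His bound is at least quadratic in the number of candidates.

### 1.3. Results

Outside Section 2, limits are taken as
$$N\to\infty,\qquad (\log N)/p\to0,\tag{2}$$
uniformly in $N_t$. A statement holds *eventually* if it holds whenever $N$ is large enough and $(\log N)/p$ is small enough. This includes a fixed large $N$ with $p\to\infty$. The thesis specifies no relation between $N$ and $p$, and we make no claim about (1) outside (2).

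- In the model of Section 1.1, $p_I\ge L^{2\bar\sigma/(5\tau)+o(1)}$. Hence (1) holds eventually, with no error term, if $\bar\sigma/\tau<5/2$. This covers every $\mu$ when $\sigma^2\le5$. For fixed $N_t$, (1) holds up to an additive $o(1)$ for all $\mu$ and $\sigma$ (Section 3).
- The printed statement cannot be proved in full, because it is false. It can fail whenever $\bar\sigma/\tau>5/2$. It can also fail with the printed constant $|\sum_{l,m}(\Sigma^{-1})_{lm}|$ in place of $c$, and for the non-normal ellipsoidal laws that its wording allows (Section 4).
- The other new theorem of the thesis, on one binary covariate, follows with an error bound from a counting identity, provided the covariate is coded so that its treated mean is at least its control mean. A corrected formula needs no such proviso (Section 2).

The main proof in Section 3 does not use Sections 2 or 4.

## 2. Counting with One Binary Covariate

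Suppose the only covariate is Bernoulli, with mean $p_t\in(0,1)$ among treated units and $p_c\in(0,1)$ among controls. Assume $d=N-N_t\ge0$. Treated units are matched in turn without replacement, exactly whenever possible. Let $\beta$ be the expected difference between the treated mean and the matched control mean.

Let $W$ be the number of treated ones minus the number of control ones. Its mean and variance are
$$m=N_tp_t-Np_c,\qquad s^2=\sigma_t^2+\sigma_c^2,$$
where $\sigma_t^2=N_tp_t(1-p_t)$ and $\sigma_c^2=Np_c(1-p_c)$. With $u=m/s$ and $v=(m+d)/s$, define $A$ and $A^*$ by
$$\begin{aligned}N_tA&=m\Phi(u)+m\Phi(-v)+(\sigma_t^2/s)\,[\phi(u)-\phi(v)],\\ N_tA^*&=m\Phi(u)+(m+d)\Phi(-v)+s\,[\phi(u)-\phi(v)].\end{aligned}$$
Then $A$ is the approximation to $\beta$ in [Nee15, Theorem 2.1], where $u$ and $v$ are written $-b/\sqrt{1+a^2}$ and $-b'/\sqrt{1+a^2}$.

We use the mean central limit theorem [Gol10, Theorem 1.1]: if $X_i$ are independent and centered with total variance $s^2$, $Z$ is standard normal, and $g$ is $1$-Lipschitz, then
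$$\Big|\mathbb Eg\Big(\sum X_i\Big)-\mathbb Eg(sZ)\Big|\le s^{-2}\sum\mathbb E|X_i|^3 .$$
The right side is at most $1$ when all $|X_i|\le1$.

**Theorem 2.1.** *We have $|\beta-A^*|\le1/N_t$. For fixed $p_t\ge p_c$, also $\beta=A+O(N_t^{-1/2})$, uniformly in $N\ge N_t$.*

*Proof.* Matches are exact until one type of control runs out, and afterwards only treated units of that type are mismatched. So $W_+$ treated ones and $(-W-d)_+$ treated zeros are mismatched. Therefore
$$N_t\beta=\mathbb E\,[\,W_+-(-W-d)_+\,].$$
The bracket is a $1$-Lipschitz function of $W$, so replacing $W$ by $m+sZ$ costs at most $1$. Since $\mathbb E(m+sZ)_+=m\Phi(m/s)+s\phi(m/s)$ for every real $m$, the result is $N_tA^*$.

Now let $p_t\ge p_c$. Then $m+d\ge d(1-p_c)$, so the inequality $v\Phi(-v)\le\phi(v)$ gives $d\,\Phi(-v)\le s\phi(v)/(1-p_c)$. Hence $N_t|A-A^*|=O(s\phi(u)+s\phi(v))$. If $N\le2N_t/p_c$, this is $O(\sqrt{N_t})$. Otherwise $|m|\ge Np_c/2$ and $d\ge N/2$. In that case $|u|$ and $v$ exceed a constant multiple of $\sqrt N$, and the bound is $O(1)$. $\square$

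One can always arrange $p_t\ge p_c$ by exchanging the labels $0$ and $1$. Some such condition is needed for $A$: if $p_t=0.1$, $p_c=0.9$ and $N=2N_t\to\infty$, then $\beta\to-0.7$ but $A\to-1.7$.

## 3. The Principality Bound

### 3.1. One Treated Unit

Let $f$ be a density that is positive and log-concave on $(0,\infty)$ and zero elsewhere, with distribution function $F$. For $\delta\ge0$ put
$$R_\delta(v)=F(F^{-1}(v)+\delta),\qquad 0<v<1.$$
Its derivative at $v=F(u)$ is $f(u+\delta)/f(u)$, which is nonincreasing in $u$. Thus $R_\delta$ is concave. As it is also nonnegative, $R_\delta(v)/v=F(u+\delta)/F(u)$ is nonincreasing, so $\log F$ is concave too.

**Lemma 3.1.** *Let $N\ge2$, and let $D_1,\dots,D_N$ be i.i.d. with such a density. Let $B_1,\dots,B_N$ be i.i.d. in $[0,c]$ and independent of the $D_j$. Define $a$ by $F(a)=1/N$, and put $\theta=f(a)/F(a)$. Then*
$$\mathbb P\big(\operatorname{argmin}_j(D_j+B_j)\ne\operatorname{argmin}_jD_j\big)\le\tfrac14(e^{\theta c}-1).$$

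*Proof.* Fix $k$. Let $M=D_J$ be the smallest $D_j$ with $j\ne k$, and put $\delta=(B_J-B_k)_+$. The variables $D_k$, $M$ and $\delta$ are independent, and by symmetry
$$\mathbb EF(M)=\mathbb P(D_k<M)=1/N.$$
The minimizer can change to $k$ only if $M<D_k\le M+\delta$. By Jensen's inequality and the concavity of $\log F$, the probability of this given $\delta$ is
$$\mathbb E[R_\delta(F(M))\mid\delta]-\frac1N\ \le\ F(a+\delta)-\frac1N\ \le\ \frac{e^{\theta\delta}-1}{N}.$$
Summing over $k$ bounds the probability of a change by $\mathbb E(e^{\theta\delta}-1)\le(e^{\theta c}-1)\,\mathbb E\delta/c$. Finally,
$$\mathbb E\delta=\int_0^c\mathbb P(B_1>t)\,\mathbb P(B_1\le t)\,dt\le c/4.\qquad\square$$

### 3.2. The Value of $\theta$

If the $D_j$ were normal, $\theta$ would be asymptotic to $\sqrt{2\log N}$ divided by their standard deviation. We check that the same holds for their true law given $x$. That law is noncentral chi-square, with noncentrality $\lambda=\|x\|^2$ and variance $\tau_x^2=2p+4\lambda$.

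**Lemma 3.2.** *For $p\ge2$, the density $f$ of $D_j$ given $x$ is log-concave. If $F(a)=1/n$, where $n\to\infty$ through real values and $\log n=o(p)$, then*
$$f(a)/F(a)\sim\sqrt{2\log n}\,/\,\tau_x\qquad\text{uniformly in }x.$$

*Proof.* The density is proportional to $u^{p/2-1}e^{-u/2}g(\lambda u/4)$, where $g(v)=\sum_k v^k/(k!\,\Gamma(k+p/2))$. The ratio $g'(v)/g(v)$ is the mean of $1/(k+p/2)$ under weights proportional to the terms of this series. Its derivative is $v^{-1}\operatorname{Cov}(k,1/(k+p/2))\le0$. So all three factors are log-concave.

Put $U=(p+\lambda-D_j)/\tau_x$ and $K(t)=\log\mathbb Ee^{tU}$, so that $K(0)=K'(0)=0$. The Gaussian integral $\mathbb Ee^{-rD_j}=(1+2r)^{-p/2}e^{-\lambda r/(1+2r)}$ gives
$$(1+2t/\tau_x)^{-3}\le K''(t)\le1\qquad(t\ge0).$$
Hence $K'(t)\sim t$ and $K(t)\sim t^2/2$ for $t=o(\sqrt p)$. These estimates and those below are uniform in $x$, because $\tau_x\ge\sqrt{2p}$.

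Let $w\to\infty$ with $w=o(\sqrt p)$, and choose $t\sim w$ with $K'(t)=w+2$. Under the law reweighted by $e^{tU-K(t)}$, the variable $U$ has mean $w+2$ and variance at most $1$. It therefore lies in $[w,w+4]$ with probability at least $3/4$. Together with Chernoff's bound, this gives
$$\tfrac34e^{K(t)-t(w+4)}\le\mathbb P(U\ge w)\le e^{-w^2/2}.$$
So the increasing convex function $G(w)=-\log F(p+\lambda-w\tau_x)$ satisfies $G(w)\sim w^2/2$. Comparing $G'(w)$ with the slopes of the chords from $w$ to $(1\pm\varepsilon)w$, and letting $\varepsilon\downarrow0$, shows that $G'(w)\sim w$. At the point where $G(w)=\log n$, we have $w\sim\sqrt{2\log n}$ and $G'(w)=\tau_xf(a)/F(a)$. $\square$

### 3.3. The Lower Bound for $p_I$

From now on write $y=\sqrt{2\log N}$.

**Theorem 3.3.** *In the normal model of Section 1.1, under (2),*
$$p_I\ \ge\ \exp\Big(-(1+o(1))\,\frac{N_t\,c\,y}{4\tau}\Big)\ =\ L^{\,2\bar\sigma/(5\tau)+o(1)}.$$

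*Proof.* Given all the controls, the treated units keep their matches independently, each with the same probability $Q$. So
$$p_I=\mathbb EQ^{N_t}\ge(\mathbb EQ)^{N_t}=\pi^{N_t}.$$

To bound $\pi$, condition on the treated unit and apply the two lemmas. Uniformly in that unit, $\theta\sim y/\tau_x\to0$. The ratio $\tau/\tau_x$ is bounded, and it tends to $1$ in probability because $\|x\|^2/p\to\mu^2+\sigma^2$. Therefore
$$1-\pi\le(1+o(1))\,\mathbb E\frac{cy}{4\tau_x}=(1+o(1))\frac{cy}{4\tau}.$$
The right side tends to $0$, so the inequality in the theorem follows.

It remains to evaluate $L$. Since $\Phi(z)\sim5/(8N)$, Mills' ratio gives $z\sim-y$ and $\phi(z)\sim5y/(8N)$. As $y/\bar\sigma\to0$, we have $\phi/(1-\Phi)\sim\phi(z)$ throughout $[z,z+c/\bar\sigma]$. Thus
$$-\log L=N_t(N-1)\int_z^{z+c/\bar\sigma}\frac{\phi(u)}{1-\Phi(u)}\,du\ \sim\ \frac{5N_t\,c\,y}{8\bar\sigma},\tag{3}$$
which proves the equality. $\square$

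**Corollary 3.4.** *Assume the hypotheses of Theorem 3.3.*

*(a) If $\bar\sigma/\tau<5/2$, and in particular if $\sigma^2\le5$, then eventually $p_I\ge L$ for every $N_t$.*

*(b) For all $\mu$ and $\sigma$, we have $1-p_I=O(N_t\sqrt{(\log N)/p})$. So if $N_t^2\log N=o(p)$, then $p_I\to1$ and $p_I\ge L-o(1)$.*

*Proof.* In (a), $L<1$ and its exponent in Theorem 3.3 is eventually below $1$. If $\sigma^2\le5$, then $\bar\sigma/\tau\le\sqrt6<5/2$. For (b), use $1-e^{-t}\le t$. $\square$

Any other fixed $\alpha\in[0,1)$ only replaces $5/8$ by $1-\alpha$ in (3), and hence the threshold $5/2$ by $4(1-\alpha)$.

## 4. Where the Printed Bound Fails

Throughout this section $N_t=1$, so $p_I=\pi$. Put $\Delta=\mathbb E(B_1-B_2)_+$.

**Lemma 4.1.** *In the normal model, under (2), $1-\pi\ge(1-o(1))\,\Delta y/\tau$.*

*Proof.* Condition on the treated unit. Let $D_{(1)}<D_{(2)}$ be the two smallest $D_j$, attained by controls $J$ and $J'$ respectively. Then $\delta=(B_J-B_{J'})_+$ is independent of the $D_j$ and distributed as $(B_1-B_2)_+$. The match changes if $D_{(2)}-D_{(1)}<\delta$. Given $\delta$ and $D_{(2)}=u$, this has probability
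$$1-F(u-\delta)/F(u)\ \ge\ 1-e^{-\delta f(u)/F(u)},$$
by concavity of $\log F$.

Since $\mathbb EF(D_{(2)})=2/(N+1)$, we have $F(D_{(2)})\le(\log N)/N$ with probability at least $1-2/\log N$. On that event, the monotonicity of $f/F$ and Lemma 3.2 with $n=N/\log N$ give $f(u)/F(u)\ge(1-o(1))y/\tau_x$. The displayed probability is then at least $(1-o(1))\delta y/\tau_x$. Now average, using the independence of $\delta$ and $x$ and the limit $\mathbb E(\tau/\tau_x)\to1$. $\square$

Formula (3) holds whatever positive constant $c$ is used to define $L$. Comparing it with Lemma 4.1 gives
$$\Delta\,\bar\sigma/\tau>5c/8\quad\Longrightarrow\quad p_I<L\ \text{ eventually}.\tag{4}$$
In each example below, the special covariates have the same law in both groups.

**Example 1 (the threshold and the rate).** Let the only special covariate be a fair coin. Then $B_j$ is $0$ or $4$ with equal probability, so $c=4$ and $\Delta=1$. By (4), inequality (1) eventually fails whenever $\bar\sigma/\tau>5/2$. For instance, $\mu=0$ and $\sigma^2=12$ give $\bar\sigma/\tau=13/5$. The reason is that $\bar\sigma^2$ includes the variance of $\|x\|^2$, a term common to all the $D_j$ that cannot affect the match.

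For all $\mu$ and $\sigma$, this example has $1-p_I\sim y/\tau$, so the exponent in Theorem 3.3 is sharp. For fixed large $N$, the order of $1-p_I$ is exactly $p^{-1/2}$. This corrects the rate $O(1/p)$ stated in [Nee15, Corollary 4.2].

**Example 2 (the constant).** The printed theorem uses $c^*=|\mathbf 1'\Sigma^{-1}\mathbf 1|$. This equals our $c$ for independent binary covariates, but in general it does not bound $B_j$.

Take seven copies of one fair coin and flip each independently with a small probability $\varepsilon>0$. Distinct coordinates have correlation $r=(1-2\varepsilon)^2$, so $c^*=28/(1+6r)$, which tends to $4$ as $\varepsilon\to0$. With probability at least $1-14\varepsilon$, neither the treated unit nor control $2$ has a flip, and then $B_2\le c^*$. Control $1$ is independent of both, and $\mathbb E(B_1\mid\xi)\ge\operatorname{tr}(\Sigma^{-1}\Sigma)=7$. Hence
$$\Delta\ge(1-14\varepsilon)(7-c^*)>5c^*/8$$
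for small $\varepsilon$. Since $\bar\sigma\ge\tau$, (4) shows that (1) with $c^*$ eventually fails for every $\mu$ and $\sigma$.

**Example 3 (normality).** Take $\mu=0$, $\sigma=1$ and one fair coin. Multiply each unit's normal vector by an independent scale, equal to $1/p$ or $\sqrt{2-p^{-2}}$ with equal probability. Both groups are still spherical with identity covariance, so $L$ is unchanged and tends to $1$.

With probability $1/8$, the treated unit and controls $1$ and $2$ all receive the small scale. Given this event, $D_1$ and $D_2$ have mean $2/p$, so $D_{(2)}-D_{(1)}\to0$ in probability. Independently, with probability $1/4$, the nearest control has $B_j=4$ and the second nearest has $B_j=0$. Thus $\limsup p_I\le31/32$, and (1) fails even up to an additive $o(1)$.

## 5. Further Questions

**Problem 1.** What is the behavior of $p_I$ when $\log N$ is comparable to $p$? Lemma 3.1 still applies, but the estimate for $\theta$ in Lemma 3.2 does not cover this range.

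**Problem 2.** Does (1) hold eventually in the boundary case $\bar\sigma/\tau=5/2$?

**Problem 3.** Is there an analogue of Theorem 3.3 for matching without replacement? In that setting the matches are no longer independent given the controls.
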